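# One-Step Superlinear Convergence of the Coleman–Conn Iterates for Generic Analytic Problems and Almost Every Nearby Starting Point

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The iterates of the Coleman–Conn method for equality constrained optimization converge two-step superlinearly. Byrd proved that its intermediate points converge one-step superlinearly, with R-order at least $\varphi=(1+\sqrt5)/2$ if the reduced Hessian is exact. He left open why the iterates themselves usually appear to converge in one step. We study this question near a regular solution satisfying the second order sufficient condition. For analytic problems and the exact reduced Hessian there are two cases, separated by an algebraic condition on the second derivatives at the solution. In the generic case both sequences have Q-order exactly $\varphi$ from almost every nearby starting point. In the other case the R-order exceeds $\varphi$ from every nearby starting point. For twice continuously differentiable problems, we show that a geometrically decreasing random change in the horizontal step length makes convergent runs with an accurate reduced Hessian one-step superlinear with probability one. This has a local application to BFGS and DFP updating.

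## 1. Introduction

This paper concerns the local rate of convergence of a reduced Hessian method for the problem

$$\underset{x\in R^n}{\text{minimize}}\ f(x)\qquad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $c$ has $t$ components and $1\le t<n$. Let $L(x,\lambda)=f(x)+\lambda^Tc(x)$, and let $A(x)$ have the constraint gradients as its columns. At an iterate $x_k$ we write $A_k=A(x_k)$ and choose a matrix $Z_k$ whose columns are an orthonormal basis of the null space of $A_k^T$. The local method of Coleman and Conn [1982] takes a horizontal step and then a vertical one.

**Algorithm 1.** Given $x_k$ and a nonsingular matrix $M_k$, set

$$h_k=-Z_kM_k^{-1}Z_k^T\nabla f(x_k),$$
$$v_k=-A_k(A_k^TA_k)^{-1}c(x_k+h_k),$$
$$x_{k+1}=x_k+h_k+v_k .$$

Let $x_*$ be a solution with multiplier $\lambda_*$, and put $e_k=\|x_k-x_*\|$ and $H=\nabla^2L(x_*,\lambda_*)$. The matrix $M_k$ approximates $G_k=Z_k^THZ_k$. The usual accuracy requirement, which goes back to Powell [1978], is

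$$\theta_k=\frac{\|(M_k-G_k)Z_k^T(x_{k+1}-x_k)\|}{\|x_{k+1}-x_k\|}\to0, \tag{1.2}$$

with $\theta_k=0$ for a zero step. By the exact reduced Hessian we mean the choice

$$M_k=Z_k^T\nabla^2L(x_k,\lambda_k)Z_k,\qquad \lambda_k=-(A_k^TA_k)^{-1}A_k^T\nabla f(x_k). \tag{1.3}$$

Coleman and Conn [1982, 1984] established two-step superlinear convergence, $e_{k+2}=o(e_k)$, for (1.3) and for a quasi-Newton version. Examples of Byrd [1985] and Yuan [1985] show that reduced Hessian methods need not satisfy $e_{k+1}=o(e_k)$. Byrd [1984] then proved that under (1.2) the intermediate points $x_k+h_k$ do converge Q-superlinearly. For (1.3) he showed that both sequences have R-order at least $\varphi=(1+\sqrt5)/2$. Gilbert [1989] gave necessary and sufficient conditions for one-step convergence, again for the points reached after the horizontal step; see also Hoyer [1986]. Byrd and Nocedal [1991] extended the quasi-Newton theory to line search methods.

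The difficulty has reappeared in work on landing methods. Goyens and Feppon [2026] and Xiong, Gao and Absil [2026] observe that a Newton step in the tangent space does not by itself give quadratic convergence. They recover that rate by changing the step.

For the unchanged iterates $x_k$, the best general guarantee we know of remains the two-step rate together with Byrd's lower bound on the R-order. Yet Byrd [1984, Section 4] reports that computations nearly always look one-step superlinear, and he leaves the reason open. An R-order bound cannot supply the reason, because it gives no lower bound on any individual error. Even for BFGS on smooth strongly convex functions, occasional unusually good steps can reduce the Q-order to one [Liu, Li and Wen 2026].

We answer the question for Algorithm 1 with (1.3) when $f$ and $c$ are analytic. The main result, Theorem 2.7, has two cases. If the second derivatives at $x_*$ avoid an explicit proper algebraic set, then

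$$\frac{\log e_{k+1}}{\log e_k}\to\varphi \tag{1.4}$$

for almost every $x_0$ near $x_*$, and the same holds for the errors of $x_k+h_k$. We call (1.4) *exact Q-order* $\varphi$. It implies Q-superlinear convergence and R-order equal to $\varphi$. Moreover, for most starting points the errors follow the pattern $e_0,e_0,e_0^2,e_0^3,e_0^5,e_0^8,\dots$ from the outset. If the second derivatives lie in the algebraic set, the R-order is strictly greater than $\varphi$ from every nearby point. We thus also determine exactly when Byrd's bound is sharp for an analytic problem.

The lower bounds come from a plurisubharmonic limit of normalized logarithms of the errors. This is the Green function construction of complex dynamics; see Sibony [1999] and, for attracting germs in two variables, Favre and Jonsson [2007]. The main task here is to show that the limit is finite, with a bound uniform near $x_*$, in any dimension and without rank conditions on the iteration map.

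In Section 3 we return to condition (1.2) and twice differentiable data, and obtain one-step convergence of $x_k$ for a slightly randomized algorithm. Section 4 gives examples showing the limits of these results.

## 2. Convergence of the Iterates of the Coleman–Conn Method

The following hypotheses are in force throughout the paper.

**Assumptions**

1. The point $x_*$ is a local solution of (1.1), and $f$ and $c$ are twice continuously differentiable near it.
2. The matrix $A_*=A(x_*)$ has rank $t$.
3. The matrix $H$ is positive definite on the null space of $A_*^T$.

Norms are Euclidean, and $C$ denotes a positive constant that may change from line to line. Fix an orthonormal basis $Z$ of the null space of $A_*^T$, and put $G=Z^THZ$ and $R=A_*(A_*^TA_*)^{-1}$. Near $x_*$ we use the coordinates

$$z=(u,w),\qquad u=Z^T(x-x_*),\qquad w=c(x).$$

They satisfy

$$x-x_*=Zu+Rw+O(\|x-x_*\|^2), \tag{2.1}$$

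so $\|z_k\|$ and $e_k$ are within constant factors of each other. Define a matrix $K$, a bilinear map $S$ and a polynomial map $F$ of $R^n$ by

$$K=-G^{-1}Z^THR,\qquad S^i(u,w)=(Zu)^T\nabla^2c^i(x_*)Rw,\qquad F(u,w)=(Kw,\ S(u,w)). \tag{2.2}$$

The first lemma sharpens the one-step estimates of Byrd [1984, Section 2] and identifies $F$ as the leading part of the iteration. Let

$$\eta_k=\theta_k+e_k+\max_{\|x-x_*\|\le e_k}\|\nabla^2L(x,\lambda_*)-H\| .$$

**Lemma 2.1.** If $x_k$ and $x_k+h_k$ are close enough to $x_*$ and $\theta_k$ is small enough, then

$$h_k=-Zu_k+ZKw_k+O(\eta_ke_k), \tag{2.3}$$
$$u_{k+1}=Kw_k+O(\eta_ke_k), \tag{2.4}$$
$$\|w_{k+1}\|=O\big(e_k(\|w_k\|+e_k^2)\big). \tag{2.5}$$

If also the second derivatives of $f$ and $c$ are Lipschitz and $\theta_k=O(e_k)$, then

$$w_{k+1}=S(u_k,w_k)+O(\|w_k\|^2+e_k^3). \tag{2.6}$$

**Proof.** We have $Z_k^Tv_k=0$ and $Z_k^T\nabla f(x_k)=Z_k^T\nabla L(x_k,\lambda_*)$. The definition of $\theta_k$ and Taylor's theorem therefore give

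$$G_kZ_k^Th_k=-Z_k^TH(x_k-x_*)+O(\eta_ke_k)+O(\theta_k\|h_k+v_k\|).$$

Here $G_k^{-1}$ is bounded and $\|v_k\|=O(\|x_k+h_k-x_*\|)=O(e_k+\|h_k\|)$. For small $\theta_k$ it follows that $h_k$ and $v_k$ are $O(e_k)$.

The matrix $Z_kG_k^{-1}Z_k^T$ is the leading block of the inverse of $\begin{bmatrix}H&A_k\\A_k^T&0\end{bmatrix}$, so it equals $ZG^{-1}Z^T+O(e_k)$. Together with (2.1) this proves (2.3).

Since $A_k^Th_k=0$, we have $c(x_k+h_k)=w_k+O(e_k^2)$, and hence

$$v_k=-Rw_k+O(e_k^2).$$

Now (2.4) follows from $Z^TR=0$. Next, the relation $A_k^Tv_k=-c(x_k+h_k)$ gives

$$w_{k+1}=\int_0^1[A(x_k+h_k+\tau v_k)-A_k]^Tv_k\,d\tau=O(e_k\|v_k\|),$$

which yields (2.5). Under the additional hypotheses, component $i$ of the integral is

$$(h_k+\tfrac12v_k)^T\nabla^2c^i(x_*)v_k+O(e_k^3),$$

and $h_k+\frac12v_k=-Zu_k+O(\|w_k\|+e_k^2)$. This gives (2.6). ■

For the rest of this section the second derivatives are Lipschitz near $x_*$, and

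$$\|M_k-G_k\|\le Ce_k \tag{2.7}$$

with a fixed constant. The choice (1.3) has this property. Then $h_k$ and $\eta_k$ are $O(e_k)$, so Lemma 2.1 applies whenever $x_k$ is near $x_*$.

Put $d_k=\max\{\|w_k\|,\|z_k\|^2\}$, and note that $d_k\le\|z_k\|$ if $\|z_k\|\le1$. By (2.4) and (2.5) there are $C_0\ge1$ and $r_0\in(0,1)$ such that

$$\|z_{k+1}\|\le C_0d_k,\qquad d_{k+1}\le C_0\|z_k\|d_k\qquad\text{whenever }\|z_k\|\le r_0. \tag{2.8}$$

These inequalities become linear in the variables

$$a_k=\log(C_0\|z_k\|),\qquad b_k=\log(C_0^2d_k),$$

where the value $-\infty$ is allowed. Define the Fibonacci numbers by $N_0=N_1=1$ and $N_{k+2}=N_{k+1}+N_k$. They satisfy $\varphi^{k-1}\le N_k\le\varphi^k$ and $N_k+\varphi N_{k+1}=\varphi^{k+2}$.

We next show that a single number measures all the cancellation that occurs during a run.

**Lemma 2.2.** Suppose (2.8) holds and $0<\|z_0\|<\rho=r_0/C_0^2$. Let $\ell=\log(C_0^2\|z_0\|)$. Then $a_k\le N_k\ell$ for all $k$, and the numbers

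$$g_k=\varphi^{-k}(a_k+\varphi b_k)$$

decrease to a limit $g\le\varphi^2\ell<0$. If $g=-\infty$, then $\varphi^{-k}a_k\to-\infty$. If $g$ is finite and $\Lambda=\varphi^2\ell-g$, then

$$\varphi^{-k}(a_k,b_k)\to\frac{g}{1+\varphi^2}\,(1,\varphi),\qquad\text{and}\qquad a_k\ge N_k(\ell-\varphi\Lambda)\ \text{ for all }k. \tag{2.9}$$

**Proof.** Let $p_k=(a_k,b_k)^T$ and $T=\begin{bmatrix}0&1\\1&1\end{bmatrix}$. Componentwise, $p_0\le\ell(1,1)^T$, and (2.8) says that $p_{k+1}\le Tp_k$. By induction $p_k\le\ell(N_k,N_{k+1})^T$, and the iterates stay in the region where (2.8) holds. Since $(1,\varphi)T=\varphi(1,\varphi)$, the sequence $g_k$ is nonincreasing, and $g_0\le\varphi^2\ell$.

From $b_k\le a_k+\log C_0$ we obtain

$$\varphi^2a_{k+1}\le(1+\varphi)b_k\le\varphi^kg_k+\log C_0 .$$

This settles the case $g=-\infty$.

If $g$ is finite, define the nonnegative vectors $\delta_0=\ell(1,1)^T-p_0$ and $\delta_j=Tp_{j-1}-p_j$ for $j\ge1$. Then

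$$p_k=\ell(N_k,N_{k+1})^T-\sum_{j=0}^kT^{k-j}\delta_j,\qquad \sum_{j\ge0}\varphi^{-j}\|\delta_j\|\le\sum_{j\ge0}\varphi^{-j}(1,\varphi)\delta_j=\Lambda .$$

As $\|T\|=\varphi$, the first sum has norm at most $\varphi^k\Lambda\le\varphi N_k\Lambda$. This is the inequality in (2.9). Also $\varphi^{-k}T^k$ tends to the orthogonal projector onto $(1,\varphi)^T$. By dominated convergence $\varphi^{-k}p_k$ tends to a multiple of that vector, and the definition of $g$ determines the multiple. ■

This already shows that a run can fail to be one-step superlinear only by being faster than Byrd's bound.

**Theorem 2.3.** Suppose that $f$ and $c$ have Lipschitz second derivatives near $x_*$, and that Algorithm 1 is used with matrices satisfying (2.7). For every $x_0$ close enough to $x_*$, the limit

$$\mu=\lim_{k\to\infty}\varphi^{-k}\log(1/e_k)$$

exists in $(0,\infty]$. It is finite exactly when $g$ is finite. In that case $\{x_k\}$ and $\{x_k+h_k\}$ both have exact Q-order $\varphi$.

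**Proof.** The assertions about $\mu$ and $\{x_k\}$ follow from Lemma 2.2. By (2.1), (2.3) and the bound $\|v_k\|=O(\|x_k+h_k-x_*\|)$,

$$C^{-1}e_{k+1}\le\|x_k+h_k-x_*\|\le Cd_k .$$

By (2.9), the logarithms of both outer terms are asymptotic to $-\mu\varphi^{k+1}$. ■

It remains to find out when $g$ is finite. From here to the end of the section, $f$ and $c$ are real analytic near $x_*$ and $M_k$ is given by (1.3).

The step $h_k$ is then obtained from a nonsingular linear system with matrix $\begin{bmatrix}\nabla^2L(x_k,\lambda_k)&A_k\\A_k^T&0\end{bmatrix}$, whose data are analytic in $x_k$. Hence $z_{k+1}=\Phi(z_k)$ for an analytic map $\Phi$, which we extend holomorphically to a neighborhood of $0$ in $\mathbb C^n$.

By (2.4), the $u$-block of $\Phi-F$ has only Taylor terms of degree at least two. By (2.6), its $w$-block has only terms of degree at least three and terms quadratic in $w$ alone. After adjusting $C_0$ and $r_0$, we therefore have (2.8) and Lemma 2.2 for complex starting points too.

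Write $\Phi^k$ and $F^k=(U_k,W_k)$ for the $k$-fold compositions, and let

$$m_k=\max\{\|W_k(z)\|:z\in\mathbb C^n,\ \|z\|\le1\}.$$

We call $F$ *nilpotent* if $F^n$ vanishes identically. To a monomial of degree $i$ in $u$ and $j$ in $w$ we give the *weight* $i+\varphi j$. The next lemma shows that $F^k$ survives intact in the Taylor series of $\Phi^k$.

**Lemma 2.4.** Let $\kappa=2-\varphi=\varphi^{-2}$. All terms of $U_k$ have weight $\varphi^k$, and all terms of $W_k$ have weight $\varphi^{k+1}$. The terms in the two blocks of $\Phi^k-F^k$ have weights at least $\varphi^k+\kappa$ and $\varphi^{k+1}+\kappa$ respectively. Moreover, for $0<\epsilon<\rho$,

$$\max\{\|w_k\|:z_0\in\mathbb C^n,\ \|z_0\|\le\epsilon\}\ \ge\ \epsilon^{N_{k+1}}m_k. \tag{2.10}$$

**Proof.** We have $U_{k+1}=KW_k$ and $W_{k+1}=S(U_k,W_k)$. By induction $U_k$ and $W_k$ have the stated weights and are homogeneous of degrees $N_k$ and $N_{k+1}$.

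The two blocks of $\Phi-F$ have weights at least $2=\varphi+\kappa$ and $\min\{3,2\varphi\}=\varphi^2+\kappa$. Assume the assertion about $\Phi^k-F^k$, which is trivial for $k=0$, and write

$$\Phi^{k+1}-F^{k+1}=(\Phi-F)\circ\Phi^k+(F\circ\Phi^k-F\circ F^k).$$

Substituting $\Phi^k$ into a monomial of weight $\nu$ produces terms of weight at least $\varphi^k\nu$. So the first part has weights at least $\varphi^{k+1}+\kappa$ and $\varphi^{k+2}+\kappa$. The second part has the same bounds, by the linearity of $K$, the bilinearity of $S$ and the identity $\varphi^k+\varphi^{k+1}=\varphi^{k+2}$.

Because $\varphi$ is irrational, the weight of a monomial determines its pair of degrees $(i,j)$. Thus $W_k$ is the whole part of the $w$-block of $\Phi^k$ having one particular pair $(i,j)$. It is therefore the average of that block at $(\zeta_1u,\zeta_2w)$, multiplied by $\zeta_1^{-i}\zeta_2^{-j}$, over $|\zeta_1|=|\zeta_2|=1$. These rotations preserve the ball $\|z\|\le\epsilon$, and (2.10) follows. ■

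We now show that the polynomials $W_k$ cannot become too small unless $F$ is nilpotent.

**Lemma 2.5.** If $F$ is not nilpotent, there is a constant $C$ such that $\log m_k\ge-C\varphi^k$ for all $k$.

**Proof.** Let $X_j$ be the Zariski closure of $F^j(\mathbb C^n)$. These are irreducible varieties containing $0$, with $X_{j+1}\subset X_j$, and $X_{j+1}$ is the closure of $F(X_j)$. A strict inclusion lowers the dimension, and an equality persists for all later indices. Hence $X_j=X_n\ne\{0\}$ for $j\ge n$. Since $W_k\equiv0$ would imply $F^{k+1}\equiv0$, every $m_k$ is positive.

By Chevalley's theorem on images of polynomial maps, $F^{n+1}(\mathbb C^n)$ contains a nonempty Zariski open subset of $X_n$. The inverse image of this subset under $F^n$ is a nonempty open subset of $\mathbb C^n$. It is covered by the closed sets

$$\{z:F^n(z)\in F^{n+1}(B_j)\},\qquad j=1,2,\dots,$$

where $B_j$ is the closed complex ball of radius $j$ about $0$. By Baire's theorem, there are an integer $j$ and a closed ball $\Omega$ of positive radius with $F^n(\Omega)\subset F^{n+1}(B_j)$.

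For $k\ge n$ we have $W_k=W_{k-n}\circ F^n$ and $W_{k+1}=W_{k-n}\circ F^{n+1}$. Therefore

$$\max_\Omega\|W_k\|\le\max_{B_j}\|W_{k+1}\|=j^{N_{k+2}}m_{k+1}.$$

Choose $D\ge1$ so that $\Omega$, enlarged about its center by the factor $D$, contains $B_1$. Under this enlargement, the maximum norm of a polynomial of degree at most $N$ grows by at most $D^N$. This is Bernstein's inequality, applied on each complex line through the center. Thus $m_k\le D^{N_{k+1}}\max_\Omega\|W_k\|$, and so

$$\log m_{k+1}\ge\log m_k-N_{k+2}\log(jD).$$

Summing from $k=n$ gives the result. ■

These lemmas produce a good complex starting point. To pass to most real starting points we use a known estimate of Cartan type; see Brudnyi [1999] for a sharper form. We include the short proof.

**Lemma 2.6.** There are $\gamma,C>0$, depending only on $n$, with the following property. If $\psi\le0$ is plurisubharmonic on $\{z\in\mathbb C^n:\|z\|<8\}$ and $\psi(z')\ge-1$ at some point with $\|z'\|\le1$, then

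$$\int_{z\in R^n,\ \|z\|\le1}\exp(-\gamma\psi(z))\,dz\le C .$$

**Proof.** First let $\psi\le0$ be subharmonic on the disc $|\zeta|<2$, with $\psi(\zeta_0)\ge-1$ and $|\zeta_0|\le1$. Let $\Gamma$ be the Green function of that disc. The Riesz decomposition gives

$$-\psi(\zeta)=q(\zeta)+\int_{|\tau|<3/2}\Gamma(\zeta,\tau)\,d\nu(\tau),$$

where $\nu$ is a positive measure on $|\tau|<3/2$, and $q\ge0$ is harmonic for $|\zeta|<3/2$. The values $\Gamma(\zeta_0,\tau)$ in the integral are bounded below by a positive absolute constant. Evaluation at $\zeta_0$ therefore bounds the mass $m$ of $\nu$ and, by Harnack's inequality, bounds $q$ on the unit disc.

Choose an absolute $\gamma$ with $\gamma m\le\frac12$. If $m>0$, the bound $\Gamma(\zeta,\tau)\le\log(4/|\zeta-\tau|)$ and Jensen's inequality give

$$\exp(-\gamma\psi(\zeta))\le\frac Cm\int|\zeta-\tau|^{-1/2}\,d\nu(\tau),\qquad |\zeta|\le1 .$$

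Hence $\int_{-1}^1\exp(-\gamma\psi(\zeta))\,d\zeta$ is bounded by an absolute constant. This is also clear if $m=0$.

In $n$ variables, apply this to $\zeta\mapsto\psi(\operatorname{Re}z'+\zeta\operatorname{Im}z')$ with $\zeta_0=\sqrt{-1}$. We obtain a real point $z''$ with $\|z''\|\le2$ and $\psi(z'')\ge-C_1$, where $C_1\ge1$ is absolute. Apply it again to $\zeta\mapsto\psi(z''+3\zeta\omega)/C_1$ for every real unit vector $\omega$. Integration in polar coordinates about $z''$ completes the proof. ■

We can now prove the main result.

**Theorem 2.7.** Suppose that Assumptions 1–3 hold, that $f$ and $c$ are real analytic near $x_*$, and that Algorithm 1 is used with the exact reduced Hessian (1.3). Let $F$ be given by (2.2). There are $\epsilon_0,C,\gamma>0$ for which the following holds.

(a) Suppose $F$ is not nilpotent. For Lebesgue almost every $x_0$ with $e_0\le\epsilon_0$, the sequences $\{x_k\}$ and $\{x_k+h_k\}$ both converge one-step superlinearly with exact Q-order $\varphi$. Moreover, for every $0<\epsilon\le\epsilon_0$ and $s\ge1$,

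$$(e_0/s)^{N_k}\le e_k\le(Ce_0)^{N_k}\qquad\text{for all }k\ge0, \tag{2.11}$$

for all $x_0$ in the ball $\|x_0-x_*\|\le\epsilon$ outside a set of relative volume at most $Cs^{-\gamma}$.

(b) Suppose $F$ is nilpotent. For every $x_0$ with $e_0\le\epsilon_0$, both sequences converge with R-order at least $(\varphi^n+\varphi^{-3})^{1/n}>\varphi$.

**Proof.** (a) Regard $g_k$, $g$ and $\Lambda$ as functions of the complex starting point. The logarithm of the norm of a holomorphic map is plurisubharmonic, and so are maxima and positive combinations of such functions. Hence each $g_k$ is plurisubharmonic for $\|z_0\|<\rho$. The decreasing limit $g$ is plurisubharmonic as well, unless it is identically $-\infty$.

Fix $\epsilon<\rho/8$ and an index $k$. By (2.10) and Lemma 2.5 there is a starting point with $\|z_0\|\le\epsilon$ for which

$$b_{k+1}\ge N_{k+2}\log\epsilon-C\varphi^k .$$

At this point we also have $b_{k+1}\le a_k+b_k$ and $a_k\le N_k\log(C_0^2\epsilon)$. Consequently

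$$\varphi^kg_k\ \ge\ \varphi b_{k+1}-(\varphi-1)a_k\ \ge\ (N_k+\varphi N_{k+1})\log\epsilon-C_2\varphi^k,$$

where $C_2$ is independent of $k$ and $\epsilon$. Thus the compact sets

$$\{z_0:\ \|z_0\|\le\epsilon,\ \ g_k(z_0)\ge\varphi^2\log\epsilon-C_2\}$$

are nonempty. They are nested, so they have a common point, and there $g\ge\varphi^2\log\epsilon-C_2$.

It follows that

$$\psi(z)=g(\epsilon z)-\varphi^2\log(8C_0^2\epsilon)$$

is plurisubharmonic for $\|z\|<8$. It is nonpositive by Lemma 2.2. At some point of the closed unit ball it is at least $-C_3$, with $C_3\ge1$ independent of $\epsilon$. Also $\Lambda(\epsilon z)\le-\psi(z)$ for $0<\|z\|\le1$.

Apply Lemma 2.6 to $\psi/C_3$. For some $\gamma'>0$, the mean of $\exp(\gamma'\Lambda)$ over the real ball $\|z_0\|\le\epsilon$ is bounded independently of $\epsilon$. Since $x\mapsto z$ is a local diffeomorphism, the same is true for small balls about $x_*$.

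In particular $g$ is finite almost everywhere, and Theorem 2.3 gives the first assertion. Lemma 2.2 gives

$$\big(C^{-1}\exp(-\varphi\Lambda)\,e_0\big)^{N_k}\le e_k\le(Ce_0)^{N_k}.$$

By Markov's inequality, the set where $C\exp(\varphi\Lambda)>s$ has relative volume $O(s^{-\gamma'/\varphi})$. This proves (2.11).

(b) Let $V(z)=\max\{\|u\|,\|w\|^{1/\varphi}\}$. A convergent power series whose terms all have weight at least $\nu$ is $O(V(z)^\nu)$ near $0$. Since $F^n\equiv0$, Lemma 2.4 gives

$$V(z_{k+n})\le C\,V(z_k)^{\varphi^n+\kappa/\varphi}.$$

Here $\kappa/\varphi=\varphi^{-3}$. We know from Lemma 2.2 that $z_k\to0$, and both $e_k$ and $\|x_k+h_k-x_*\|$ are $O(V(z_k))$. Iterating the last inequality gives the stated R-order. ■

Case (a) is the generic one. With the first derivatives fixed, the coefficients of $F^n$ are rational functions of the second derivatives of $f$ and $c$ at $x_*$. By choosing those derivatives we can make $K$ and $S$ arbitrary. In particular we can arrange that the first components of $Kw$ and $S(u,w)$ are $w^1$ and $u^1w^1$, and then $F$ is not nilpotent. So case (b) is confined to a proper algebraic set of second derivatives.

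For a single constraint the test is simple. Case (a) holds exactly when

$$R^T\nabla^2c(x_*)\,ZG^{-1}Z^THR\ne0 .$$

Indeed, this number is $-S(K,1)$. If it vanishes, then $W_2\equiv0$ and Lemma 2.5 shows that $F$ is nilpotent. If it does not, then $F$ acts on the points $(\alpha K,w)$ as $(\alpha,w)\mapsto(w,S(K,1)\alpha w)$, which is not nilpotent.

A computation sees only a few iterations, so a limit such as (1.4) would not by itself explain what is observed. The estimate (2.11) does, because it holds for every $k$.

**Corollary 2.8.** In case (a) of Theorem 2.7, for all starting points in the ball $\|x_0-x_*\|\le\epsilon$ outside a set of relative volume $O(\epsilon^{\gamma/30})$,

$$e_{k+1}\le e_k^{1.4}\qquad\text{for every }k\ge1 .$$

**Proof.** Take $s=\epsilon^{-1/30}$. For small $\epsilon$, (2.11) gives $e_0^{31N_k/30}\le e_k\le e_0^{29N_k/30}$. Now use $N_{k+1}/N_k\ge\frac32$ for $k\ge1$ and $\frac32\cdot\frac{29}{31}>1.4$. ■

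## 3. A Modified Algorithm for Approximate Reduced Hessians

Section 2 depends on analyticity and on the accuracy (2.7), which quasi-Newton updates do not in general provide. Under the weaker condition (1.2) we can still exclude two-step behavior, by varying the length of the horizontal step very slightly. Fix $\sigma\in(0,\frac12]$, as small as desired. Let $\xi_0,\xi_1,\dots$ be independent and uniformly distributed on $[-1,1]$.

**Algorithm 2.** Given $x_k$ and a nonsingular matrix $M_k$:

1. Compute $\hat h_k=-Z_kM_k^{-1}Z_k^T\nabla f(x_k)$.
2. Set $h_k=(1+\sigma^{k+1}\xi_k)\hat h_k$.
3. Compute $v_k$ and $x_{k+1}$ as in Algorithm 1.

No additional function or derivative values are needed. We allow $Z_k$ and $M_k$ to be any measurable functions of $\xi_0,\dots,\xi_{k-1}$.

Algorithm 2 is Algorithm 1 with the matrix $M_k/(1+\sigma^{k+1}\xi_k)$. For this matrix the quotient in (1.2) is at most $2\theta_k+C\sigma^{k+1}$. Lemma 2.1 therefore applies with $\sigma^{k+1}$ added to $\eta_k$.

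**Theorem 3.1.** Suppose that Assumptions 1–3 hold and Algorithm 2 is used. With probability one, if $x_k\to x_*$ and $\theta_k\to0$, then $e_{k+1}=o(e_k)$.

**Proof.** Since $Z_k^Tv_k=0$,

$$Z_k^T(x_{k+1}-x_*)=Z_k^T(x_k+\hat h_k-x_*)+\sigma^{k+1}\xi_kZ_k^T\hat h_k .$$

Condition on $\xi_0,\dots,\xi_{k-1}$. The values of $\xi_k$ for which this vector has norm less than $k^{-2}\sigma^{k+1}\|\hat h_k\|$ lie in an interval of length $2k^{-2}$, so their probability is at most $k^{-2}$. By the Borel–Cantelli lemma, almost every infinite run satisfies

$$e_{k+1}\ge k^{-2}\sigma^{k+1}\|\hat h_k\|\qquad\text{for all large }k. \tag{3.1}$$

Consider such a run with $x_k\to x_*$ and $\theta_k\to0$. The two steps are orthogonal, so $\|h_k\|\le\|x_{k+1}-x_k\|\to0$. Lemma 2.1 now gives

$$e_{k+1}=O(\|w_k\|)+o(e_k),\qquad \|w_{k+1}\|=O(e_k^2). \tag{3.2}$$

Hence $e_{k+2}=o(e_k)$, and in particular $k^2\sigma^{-k}e_k\to0$.

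Suppose the conclusion fails. Then no $e_k$ is zero, and for some $\delta>0$ we have $e_{k+1}\ge\delta e_k$ infinitely often. Put $r_k=\|w_k\|/e_k$. At the indices just mentioned, (3.2) gives $r_{k+1}=O(e_k)$. Thus $\liminf r_k=0$.

By (2.1) and (2.3) there is $\bar r>0$ such that, for large $k$, the inequality $r_k\le\bar r$ implies $\|\hat h_k\|\ge e_k/2$. In that case (3.1) and (3.2) give

$$r_{k+1}=O(k^2\sigma^{-k}e_k),$$

and this bound tends to zero. So once $r_k\le\bar r$ at a sufficiently large index, the inequality persists and $r_k\to0$. By (3.2), $e_{k+1}=o(e_k)$, which is a contradiction. ■

This carries the conclusion of Byrd [1984, Theorem 2.5] over from the intermediate points to the iterates, for almost every sequence of the scale factors in step 2. We next verify the hypotheses for the quasi-Newton scheme of Coleman and Conn [1984]. It uses the pairs

$$s_k=Z_k^Th_k,\qquad y_k=Z_k^T[\nabla L(x_k+h_k,\lambda_k)-\nabla L(x_k,\lambda_k)],$$

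with $\lambda_k$ as in (1.3). The update is skipped when $s_k=0$.

**Theorem 3.2.** Suppose that Assumptions 1–3 hold and the second derivatives of $f$ and $c$ are Lipschitz near $x_*$. Let $Z_k=Z(x_k)$ for a Lipschitz function with $Z(x_*)=Z$. Let Algorithm 2 be used with $M_0$ symmetric and $M_k$ generated by the BFGS or the DFP update. If $e_0$, $\|M_0-G\|$ and $\sigma$ are small enough, then $x_k\to x_*$, and with probability one $e_{k+1}=o(e_k)$.

**Proof.** While $x_k$ is near $x_*$ and $M_k$ is near $G$, we have $h_k=O(e_k)$ and $y_k=Gs_k+O(e_k\|s_k\|)$. If the neighborhoods and $\sigma$ are small enough, (2.4) and (2.5) also give

$$\|u_{k+1}\|+D\|w_{k+1}\|\le\tfrac12\big(\|u_k\|+D\|w_k\|\big),\qquad D=1+4\|K\| . \tag{3.3}$$

We use the trace and determinant argument of Byrd and Nocedal [1989]. Define

$$(\bar M_k,\bar s_k,\bar y_k)=\begin{cases}(G^{-1/2}M_kG^{-1/2},\ G^{1/2}s_k,\ G^{-1/2}y_k)&\text{for BFGS},\\ (G^{1/2}M_k^{-1}G^{1/2},\ G^{-1/2}y_k,\ G^{1/2}s_k)&\text{for DFP}.\end{cases}$$

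In both cases $\bar y_k=\bar s_k+O(e_k\|\bar s_k\|)$ and

$$\bar M_{k+1}=\bar M_k-\frac{\bar M_k\bar s_k\bar s_k^T\bar M_k}{\bar s_k^T\bar M_k\bar s_k}+\frac{\bar y_k\bar y_k^T}{\bar s_k^T\bar y_k}.$$

The update preserves positive definiteness and multiplies the determinant by $\bar s_k^T\bar y_k/\bar s_k^T\bar M_k\bar s_k$.

On positive definite matrices let $\Psi(M)=\operatorname{tr}(M-I)-\log\det M$. This function is nonnegative, and it is small exactly when $M$ is near $I$. With $q_k=\bar s_k^T\bar M_k\bar s_k/\|\bar s_k\|^2$,

$$\Psi(\bar M_{k+1})=\Psi(\bar M_k)-(q_k-1-\log q_k)-\frac{\|\bar M_k\bar s_k-q_k\bar s_k\|^2}{q_k\|\bar s_k\|^2}+O(e_k). \tag{3.4}$$

Both subtracted terms are nonnegative. By induction, (3.3) and (3.4) give $e_k=O(2^{-k}e_0)$ and $\Psi(\bar M_k)\le\Psi(\bar M_0)+O(e_0)$. So $x_k$ and $M_k$ never leave the required neighborhoods.

Summing (3.4) shows that the subtracted terms tend to zero, whence $\|(\bar M_k-I)\bar s_k\|=o(\|\bar s_k\|)$. For either update this gives $\|(M_k-G)s_k\|=o(\|s_k\|)$. Since $G_k\to G$ and $\|s_k\|\le\|x_{k+1}-x_k\|$, we have $\theta_k\to0$. Theorem 3.1 completes the proof. ■

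## 4. Two-step behavior in exceptional cases

In case (b) of Theorem 2.7 we claimed a higher R-order but not one-step convergence. The following example, in the spirit of Byrd [1985], shows that one-step convergence can fail there on an open set of starting points. Write $x=(u,p,q)$ and consider

$$\text{minimize}\ \ \tfrac12(u-p)^2\qquad\text{subject to}\quad p+q^3=0,\quad q+p^3=0. \tag{4.1}$$

The assumptions hold at $x_*=0$. We have $S=0$, so $F$ is nilpotent. The null space is always the $u$-axis and (1.3) gives $M_k=G_k=1$. Algorithm 1 becomes

$$u_{k+1}=p_k,\qquad p_{k+1}=\frac{2q_k^2(q_k-3p_k^3)}{1-9p_k^2q_k^2},\qquad q_{k+1}=\frac{2p_k^2(p_k-3q_k^3)}{1-9p_k^2q_k^2}.$$

If $0<|p_k|\le\frac1{10}$ and $|q_k|\le\frac12|p_k|^3$, these formulas give

$$1.9|p_k|^3\le|q_{k+1}|\le2.1|p_k|^3,\qquad |p_{k+1}|\le2|p_k|^9\le\tfrac12|q_{k+1}|^3 .$$

So the same conditions hold at the next iterate with $p$ and $q$ interchanged, and by symmetry they alternate from then on. Suppose they hold at $k=0$. For even $k\ge2$ we have $|q_k|\le|p_k|$ and

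$$|u_k|=|p_{k-1}|\le\tfrac12|q_{k-1}|^3\le|p_k| .$$

Therefore

$$e_{k+1}\ge|u_{k+1}|=|p_k|\ge e_k/\sqrt3\qquad\text{for every even }k\ge2 .$$

These starting points form a set with interior points arbitrarily close to $x_*$. Hence the hypothesis on $F$ is needed even for the one-step convergence in Theorem 2.7(a). Since $\theta_k=0$ here, the example also shows that Theorem 3.1 is false without the random factor.

The null set in Theorem 2.7(a) cannot be removed either. The problem of minimizing $\frac12\alpha^2-\alpha\beta$ subject to $\beta(1+\alpha)=0$ has $F(\alpha,\beta)=(\beta,\alpha\beta)$ at the origin, and this map is not nilpotent. Add its objective to that of (4.1) and impose all three constraints. The resulting problem in five variables belongs to case (a), but starting points with $\alpha=\beta=0$ reproduce the runs above.

Two questions remain open. We do not know whether Theorem 2.7(a) holds for data that are only finitely differentiable, where Theorem 2.3 reduces the question to the finiteness of $g$. Nor do we know whether the quasi-Newton iterates converge one-step superlinearly from almost all nearby initial data when the random factor is omitted.
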